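# Linear operators that preserve maximal monotonicity under weak interiority conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the continuous linear operators $A:X\to Y$ between Banach spaces for which $A^\top NA$ is maximal monotone whenever $N$ is maximal monotone and $0\in{}^{ic}(\operatorname{conv}(\operatorname{dom}N)-\operatorname{Im}A)$. If $X$ or $Y$ is separable, or if $\operatorname{Im}A$ is closed, we show that $A$ has this property exactly when it is surjective or weakly compact. Under Martin's Axiom and the negation of the Continuum Hypothesis the same holds in all Banach spaces. The counterexamples are explicit and maximal monotone locally. We also show that the inclusion of $c_0$ into $\ell_\infty$ obeys the chain rule under the core qualification, although it violates the rule under the qualification above.

**Mathematics Subject Classification** 47H05 · 46B10 · 52A41

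## 1 Introduction

The chain rule for maximal monotone operators asks whether $A^\top NA$ is maximal monotone when $A:X\to Y$ is a continuous linear operator between Banach spaces, $N:Y\rightrightarrows Y^*$ is maximal monotone, and
$$0\in{}^{ic}(\operatorname{conv}(\operatorname{dom}N)-\operatorname{Im}A).\tag{1}$$
Voisei and Zălinescu proved that the answer is positive if $X$ is reflexive [14, Corollary 2], and also if ${}^{ic}(\operatorname{dom}N)\ne\emptyset$ [14, Theorem 4]. Other sufficient conditions on $N$ can be found in [12,13].

Some additional hypothesis is needed. Yang [15] recently disproved Rockafellar's sum conjecture (see also Boţ [2]), and a sum is a composition with a diagonal embedding. The chain rule therefore fails for certain operators $A$ with closed range.

Our aim is to determine the operators $A$ for which (1) alone suffices. We prove that surjective operators and weakly compact operators always have this property, and that no others do when $X$ or $Y$ is separable or $\operatorname{Im}A$ is closed. The full hypothesis for this converse is much weaker, and it is automatic under Martin's Axiom and the negation of the Continuum Hypothesis (MA+¬CH). We do not know whether it can be removed in ZFC.

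The main difficulty comes from operators with dense range. For these we produce a maximal monotone $N$ whose domain misses the dense subspace $\operatorname{Im}A$, although $\operatorname{conv}(\operatorname{dom}N)-\operatorname{Im}A$ is the whole space.

The paper is arranged as follows. Section 2 collects notation and the quoted results. Section 3 contains the construction, the characterization (Theorem 4), its consequences for other results of [14], and a comparison with earlier work. Section 4 shows that the answer changes in non-separable spaces if ${}^{ic}$ is replaced by the core in (1).

## 2 Main notions

All spaces are real Banach spaces, and the notation follows [14]. We write $U_X$ for the closed unit ball of $X$, $L(X,Y)$ for the continuous linear operators, and $A^\top$ for the adjoint of $A$. The indicator function of a set $C$ is $\iota_C$ and its algebraic interior is $\operatorname{core}C$. The set ${}^{ic}C$ is the algebraic interior of $C$ relative to $\operatorname{aff}C$ if $\operatorname{aff}C$ is closed, and is empty otherwise.

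The class of maximal monotone operators $Y\rightrightarrows Y^*$ is $\mathfrak M(Y)$. A monotone $N$ is *maximal monotone locally*, or of type (FPV), if the following holds for each open convex $V$ meeting $\operatorname{dom}N$: every $(y,y^*)\in V\times Y^*$ such that
$$\langle z-y,z^*-y^*\rangle\ge0\quad\forall z\in V,\ \forall z^*\in N(z)\tag{2}$$
belongs to $\operatorname{gph}N$. Subdifferentials of proper lsc convex functions have this property [11, Theorem 48.4].

For $N\in\mathfrak M(Y)$, the Fitzpatrick function [5]
$$\varphi_N(y,y^*):=\sup\{\langle y,z^*\rangle+\langle z,y^*\rangle-\langle z,z^*\rangle\mid z^*\in N(z)\}$$
is proper, convex and norm $\times\,w^*$-lsc. By [14, Sect. 2, Lemma 1(ii) and Corollary 3],
$$\varphi_N^*(y^*,y)\ge\langle y,y^*\rangle\quad\forall (y,y^*)\in Y\times Y^*,\tag{3}$$
$$\operatorname{conv}(\operatorname{dom}N)\subset\Pr\nolimits_Y(\operatorname{dom}\varphi_N)\subset\operatorname{cl}\operatorname{aff}(\operatorname{dom}N),\tag{4}$$
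$${}^{ic}(\operatorname{dom}N)={}^{ic}(\operatorname{conv}(\operatorname{dom}N))={}^{ic}(\Pr\nolimits_Y(\operatorname{dom}\varphi_N)).\tag{5}$$

We also use the following results.

**(F1)** [14, Remark 1, with $M=0$] If $N\in\mathfrak M(Y)$ and (1) holds, then
$$h(x,x^*):=\inf\{\varphi_N(Ax,y^*)\mid A^\top y^*=x^*\}$$
is proper, convex and lsc. Moreover $h(x,x^*)\ge\langle x,x^*\rangle$, with equality exactly on $\operatorname{gph}(A^\top NA)$.

**(F2)** [10, Theorem 4.2] Let $h$ be proper, convex and lsc on $X\times X^*$. If $h$ and $h^*$ majorize the duality products of $X\times X^*$ and $X^*\times X^{**}$, respectively, then $\{(x,x^*)\mid h(x,x^*)=\langle x,x^*\rangle\}$ is maximal monotone.

**(F3)** [16, Theorem 2.8.3] Let $\varphi$ be proper, convex and lsc, let $B$ be continuous and linear, and let $0\in{}^{ic}(\operatorname{dom}\varphi-\operatorname{Im}B)$. Then $(\varphi\circ B)^*(w^*)=\inf\{\varphi^*(z^*)\mid B^\top z^*=w^*\}$.

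**(F4)** An operator $B\in L(X,W)$ fails to be weakly compact if and only if there are bounded sequences $(x_n)\subset X$ and $(w_i^*)\subset W^*$ with
$$\langle Bx_n,w_i^*\rangle=1\ \text{ for } i\le n,\qquad\langle Bx_n,w_i^*\rangle=0\ \text{ for } i>n.\tag{6}$$
This is the operator form of James's criterion [8], due to Lindenstrauss and Pełczyński [9, Theorem 8.1].

A *convex block subsequence* of $(y_i^*)$ is a sequence $b_j\in\operatorname{conv}\{y_i^*\mid i\in I_j\}$, where the sets $I_j$ are finite and $\max I_j<\min I_{j+1}$. For brevity we call $Y$ *block compact* if every bounded sequence in $Y^*$ has a $w^*$-convergent convex block subsequence. Separable, weakly compactly generated and Asplund spaces are block compact, since their dual balls are $w^*$-sequentially compact [4, Chap. XIII].

Our converse results use the following hypothesis on $A\in L(X,Y)$.

**(H)** *$\operatorname{Im}A$ is closed, or $\operatorname{cl}(\operatorname{Im}A)$ is block compact, or $\operatorname{cl}(\operatorname{Im}A)$ has a quotient isomorphic to $\ell_\infty$.*

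**Remark 1** If $X$ or $Y$ is block compact, then so is $\operatorname{cl}(\operatorname{Im}A)$, and (H) holds. For $Y$, extend the functionals by the Hahn–Banach theorem. For $X$, note that a bounded sequence of functionals converging on $\operatorname{Im}A$ converges on its closure.

Under MA+¬CH, every $A$ satisfies (H). Indeed, Haydon, Levy and Odell [7] proved under these axioms that a space which is not block compact contains $\ell_1(\mathfrak c)$. A surjection of $\ell_1(\mathfrak c)$ onto $\ell_\infty$ then extends to that space, because $\ell_\infty$ is injective.

## 3 Maximality and non-maximality of the composition

We begin with the sufficient conditions, which follow quickly from known results.

**Theorem 1** *Let $A\in L(X,Y)$ be surjective or weakly compact. Then $A^\top NA\in\mathfrak M(X)$ for every $N\in\mathfrak M(Y)$ satisfying (1).*

*Proof* The surjective case is known; see e.g. [15, Theorem 2(i)]. A point $(x,x^*)$ monotonically related to $A^\top NA$ has $x^*\in(\ker A)^\perp$, so $x^*=A^\top y^*$ for some $y^*$. Then $(Ax,y^*)$ is monotonically related to $N$, and hence belongs to $\operatorname{gph}N$.

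Let $A$ be weakly compact, take $h$ from (F1), and put $B(x,y^*):=(Ax,y^*)$. Then
$$\operatorname{dom}\varphi_N-\operatorname{Im}B=(\Pr\nolimits_Y(\operatorname{dom}\varphi_N)-\operatorname{Im}A)\times Y^*.$$
By (4), the first factor lies between $\operatorname{conv}(\operatorname{dom}N)-\operatorname{Im}A$ and the affine hull of that set, which is closed by (1). So (F3) applies.

Let $(x^*,x^{**})\in X^*\times X^{**}$. Weak compactness gives $y:=A^{\top\top}x^{**}\in Y$, and
$$h^*(x^*,x^{**})=(\varphi_N\circ B)^*(x^*,y)=\inf\{\varphi_N^*(y^*,y)\mid A^\top y^*=x^*\}.$$
By (3), each term of the infimum is at least $\langle y,y^*\rangle=\langle x^*,x^{**}\rangle$. Now apply (F2). □

For the converse we need a non-reflexive structure that can be adapted to $\operatorname{Im}A$. Call a closed convex cone $P\subset Y$ a *James cone* if there are bounded sequences $(a_n)\subset P$ and $(b_n)\subset Y^*$ such that
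$$\sup_n\langle y,b_n\rangle=0\quad\forall y\in P,\qquad\langle a_n,b_i\rangle\le-1\quad\text{for } i\le n.\tag{7}$$
Put $\beta:=\sup_n\|b_n\|$. For $y\in P$ and $\tau\ge0$ define
$$m_0:=-\tau,\qquad m_n:=\max\{m_{n-1},\langle y,b_n\rangle\},\qquad q_n:=m_n-m_{n-1}\ge0.$$
By (7), $m_n\uparrow0$, and so $\sum_nq_n=\tau$. Hence
$$R(y,\tau):=\sum_{n\ge1}q_nb_n$$
is well defined, and $\|R(y,\tau)\|\le\beta\tau$.

**Lemma 1** *The map $R:P\times[0,\infty[\,\to Y^*$ is norm-continuous. For $y,y',u\in P$ and $\tau,\tau'\ge0$ one has*

(i) $\langle y-y',R(y,\tau)-R(y',\tau')\rangle\ge-\frac12(\tau-\tau')^2$;

(ii) $\langle u-y,R(y,\tau)\rangle\le\tau^2$;

(iii) $\limsup_n\langle a_n,R(y,\tau)\rangle\le-\tau$.

*Proof* Primes denote the quantities attached to $(y',\tau')$. For every $J$,
$$\|R(y,\tau)-R(y',\tau')\|\le\beta\Big(\sum_{n\le J}|q_n-q_n'|+|m_J|+|m_J'|\Big).$$
The right side tends to $2\beta|m_J|$ as $(y',\tau')\to(y,\tau)$. Since $m_J\to0$, $R$ is continuous.

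Put $r_n:=\langle y,b_n\rangle$. Then $r_n\le m_n$ and $r_nq_n=m_nq_n$. With $\delta_n:=m_n-m_n'$ it follows that
$$(r_n-r_n')(q_n-q_n')\ge\delta_n(q_n-q_n')=\delta_n(\delta_n-\delta_{n-1})\ge\tfrac12(\delta_n^2-\delta_{n-1}^2).$$
Summation gives (i). For (ii), use $\langle u,R(y,\tau)\rangle\le0$ and $-\langle y,R(y,\tau)\rangle=-\sum_nq_nm_n\le\tau^2$. Finally, (7) gives $\langle a_n,R(y,\tau)\rangle\le-\sum_{i\le n}q_i$, which proves (iii). □

The next theorem removes a prescribed set from the domain of a subdifferential and restores maximality by a single-valued perturbation.

**Theorem 2** *Let $P\subset Y$ be a James cone, let $\pm e\in P$, and let $g_0:Y\to\mathbb R$ be convex and Lipschitz. For $k\ge1$ let $\varepsilon_k\in\,]0,1]$ and let $D_k\subset Y$ be convex with $0\in D_k$. Put*
$$d_k:=\operatorname{dist}(\cdot,D_k),\qquad\theta_k:=\max\{0,1-d_k/\varepsilon_k\},\qquad G:=\Big\{y\in P\ \Big|\ \sum_k\theta_k(y)<\infty\Big\},$$
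$$g:=g_0+\tfrac12\sum_k2^{-k}d_k^2,\qquad f:=g+\iota_P.$$
*Assume that*
$$\{s\in\mathbb R\mid y+se\in G\}\ \text{ is dense in }\mathbb R\text{ for every }y\in P.\tag{8}$$
*Then there is $T:G\to Y^*$ such that the operator*
$$N(y):=Ty+\partial f(y)\ \ (y\in G),\qquad N(y):=\emptyset\ \ (y\notin G)$$
*has domain $G$, is maximal monotone, and is maximal monotone locally. Moreover, $\langle e,Ty\rangle=0$ on $G$, and $Ty=0$ whenever $\theta_k(y)=0$ for all $k$.*

*Proof* Put $\eta_k:=2^{-k}\varepsilon_k^2$ and
$$T_ky:=\eta_k^{-1}R(y,\eta_k\theta_k(y))\quad(y\in P).$$
Each $T_k$ is continuous and $\|T_ky\|\le\beta\theta_k(y)$. So $T:=\sum_kT_k$ is defined on $G$ and vanishes where all the $\theta_k$ do. Since $\pm e\in P$, (7) gives $\langle e,b_n\rangle=0$, and hence $\langle e,T_ky\rangle=0$. The function $g$ is convex, continuous and bounded on bounded sets. Thus $\emptyset\ne\partial g(y)\subset\partial f(y)$ for $y\in P$, and $\operatorname{dom}N=G$.

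We first check monotonicity. Let $y,y'\in G$ and set $\Delta:=\sum_k2^{-k}(d_k(y)-d_k(y'))^2$. By Lemma 1(i),
$$\langle y-y',Ty-Ty'\rangle\ge-\tfrac12\sum_k\eta_k(\theta_k(y)-\theta_k(y'))^2\ge-\tfrac12\Delta.$$
Because each $d_k$ is convex and nonnegative,
$$f((1-t)y+ty')\le(1-t)f(y)+tf(y')-\tfrac12t(1-t)\Delta\quad(0<t<1).$$
For $v^*\in\partial f(y)$, letting $t\downarrow0$ gives $\langle y'-y,v^*\rangle\le f(y')-f(y)-\frac12\Delta$. Adding the corresponding inequality for $w^*\in\partial f(y')$, we get $\langle y-y',v^*-w^*\rangle\ge\Delta$. Hence $N$ is monotone.

Now let $V$ be an open convex set meeting $G$, and let $(y,y^*)\in V\times Y^*$ satisfy (2). We show that $y^*\in N(y)$. The choice $V=Y$ then gives maximality.

Suppose that $y\notin P$. Since $\partial\iota_P$ is maximal monotone locally and $(y,0)$ is not in its graph, there are $u\in V\cap P$ and $\nu\in\partial\iota_P(u)$ with $\langle y-u,\nu\rangle>0$. From $u\pm e\in P$ we get $\langle e,\nu\rangle=0$. These properties therefore persist when $u$ is replaced by $u+se$ with $|s|$ small, and by (8) we may assume $u\in G$. Then $N(u)\neq\emptyset$ and $N(u)+\lambda\nu\subset N(u)$ for all $\lambda\ge0$. This contradicts (2) for large $\lambda$. Hence $y\in P$.

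Fix $u\in P$ and $K\ge1$, and put $v:=u-y$. Take $t\in\,]0,\frac12]$ so small that $y+tv\in V$. By (8) there are $s_j\to0$ with $z_j:=y+tv+s_je\in G\cap V$. Lemma 1(ii) gives
$$(1-t)\langle v,T_kz_j\rangle=\langle u-z_j,T_kz_j\rangle\le\eta_k,$$
so $\langle v,T_kz_j\rangle\le2\eta_k$. Choose $z_j^*\in\partial g(z_j)$. Applying (2) to $(z_j,Tz_j+z_j^*)$, we obtain
$$\begin{aligned}\langle z_j-y,y^*\rangle&\le\langle z_j-y,z_j^*\rangle+t\langle v,Tz_j\rangle\\&\le g(2z_j-y)-g(z_j)+t\sum_{k\le K}\langle v,T_kz_j\rangle+2t\sum_{k>K}\eta_k.\end{aligned}$$
Let $j\to\infty$, divide by $t$, and let $t\downarrow0$. The quotient $(g(y+2tv)-g(y+tv))/t$ tends to the directional derivative $g'(y;v)$, which is at most $g(u)-g(y)$. By the continuity of the $T_k$,
$$\langle u-y,y^*\rangle\le g(u)-g(y)+\sum_{k\le K}\langle u-y,T_ky\rangle+2\sum_{k>K}\eta_k\quad\forall u\in P,\ \forall K\ge1.\tag{9}$$

Take $u=y+a_n$ in (9) and let $n\to\infty$. Lemma 1(iii) yields
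$$\sum_{k\le K}\theta_k(y)\le2+\sup_n\big(g(y+a_n)-g(y)-\langle a_n,y^*\rangle\big).$$
The right side is finite and independent of $K$, so $y\in G$. Letting $K\to\infty$ in (9) now gives $y^*-Ty\in\partial f(y)$. □

We next fit a James cone to a given operator $A$. Consider the linear subspace
$$E_A:=\bigcup_{k\ge1}\operatorname{cl}A(kU_X)\supset\operatorname{Im}A.$$
By the open mapping theorem, $E_A$ is meager in every closed subspace that properly contains $\operatorname{Im}A$.

**Lemma 2** *Let $A\in L(X,Y)$ satisfy (H) and be neither surjective nor weakly compact. Then there are a James cone $P\subset Y$ and $e\notin E_A$ such that $\pm e\in P$, $P\cap\operatorname{Im}A\ne\{0\}$, and $Y_0:=P-\operatorname{Im}A$ is a closed linear subspace. If $Y$ is block compact, one can have $Y_0=Y$.*

*Proof* We consider two cases for a closed subspace $Y_0\supsetneq\operatorname{Im}A$. In each we find bounded sequences $(x_n)\subset X$, $(b_i)\subset Y_0^*$ and a vector $e\in Y_0\setminus E_A$ such that:

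(a) $\langle Ax_n,b_i\rangle$ equals $1$ for $i\le n$ and $0$ for $i>n$;

(b) $\langle e,b_i\rangle=0$ for all $i$, and $0$ is a cluster point of $(\langle y,b_i\rangle)_i$ for each $y\in Y_0$;

(c) for each $y\in Y_0$ there is $x\in X$ with $\langle y-Ax,b_i\rangle\le0$ for all $i$.

Then $P:=\{y\in Y_0\mid\langle y,b_i\rangle\le0\ \forall i\}$ has the required properties. Indeed, (7) holds with $a_n:=-Ax_n$ and norm-preserving extensions of the $b_i$ to $Y$, and (c) gives $P-\operatorname{Im}A=Y_0$.

*Case 1: $Y_0$ is block compact.* Apply (F4) to $A:X\to Y_0$. Replace the functionals by a $w^*$-convergent convex block subsequence with blocks $I_j$, and replace $x_j$ by $x_{\max I_j}$. This preserves (6). The limit functional vanishes at every $Ax_n$. Subtracting it, we obtain a $w^*$-null sequence $(b_i)$ satisfying (a).

The closed linear span $Z$ of $\{Ax_n\mid n\ge2\}$ is a proper subspace of $Y_0$, since it is annihilated by $b_1-b_2\neq0$. By Baire's theorem there is $e\in Y_0\setminus(E_A\cup Z)$. Choose $e^*\in Y_0^*$ vanishing on $Z$ with $\langle e,e^*\rangle=1$. Discard the first term of both sequences, and replace $b_i$ by $b_i-\langle e,b_i\rangle e^*$. The new sequence is still $w^*$-null, and (a) and (b) hold.

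For $y\in Y_0$, the numbers $t_n:=\sup_{i\ge n}|\langle y,b_i\rangle|$ decrease to $0$. The vector $x:=\sum_n(t_n-t_{n+1})x_n$ satisfies $\langle Ax,b_i\rangle=t_i$, which gives (c).

*Case 2: there are a non-reflexive $W$ and $Q\in L(Y_0,W)$ with $QA$ surjective.* Then $QA$ is not weakly compact. Apply (F4) to $QA$, let $w^*$ be a $w^*$-cluster point of $(w_i^*)$, and put $b_i:=Q^\top(w_i^*-w^*)$. Since $w^*$ vanishes at every $QAx_n$, (a) holds. We have $Y_0=\ker Q+\operatorname{Im}A$. This gives (c), and it shows that some $e\in\ker Q$ lies outside $E_A$. With this $e$, (b) holds.

It remains to see that one of the two cases occurs. If $Y$ is block compact, use Case 1 with $Y_0=Y$. If $\operatorname{Im}A$ is closed, it is not reflexive. Then use Case 2 with $Y_0=\operatorname{Im}A\oplus\mathbb Ry_0$ for some $y_0\notin\operatorname{Im}A$, and with $Q$ the projection onto $\operatorname{Im}A$.

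Otherwise put $Y_0:=\operatorname{cl}(\operatorname{Im}A)$. By (H), either Case 1 applies or there is a surjection $Q_0\in L(Y_0,\ell_\infty)$. In the latter situation $B:=Q_0A$ has dense range. Split $\mathbb N$ into infinite sets $M_1,M_2,\dots$, and let $\pi_j:\ell_\infty\to\ell_\infty(M_j)$ be the restrictions.

Suppose that no $\pi_jB$ is surjective. Then there are norm-one $\mu_j\in\ell_\infty(M_j)^*$ with $\|B^\top\pi_j^\top\mu_j\|\le1/j$. Since $\operatorname{Im}B$ is dense, $(\pi_j^\top\mu_j)$ is $w^*$-null. But the $M_j$ are disjoint, so there is $w\in U_{\ell_\infty}$ with $\langle\pi_jw,\mu_j\rangle\ge\frac12$ for all $j$, a contradiction. Thus Case 2 applies with $Q=\pi_jQ_0$ for some $j$. □

**Theorem 3** *Let $A\in L(X,Y)$ satisfy (H) and be neither surjective nor weakly compact. Then there are a closed linear subspace $Y_0\supsetneq\operatorname{Im}A$ and operators $N_1,N_2\in\mathfrak M(Y)$, both maximal monotone locally, such that*

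(i) *$\operatorname{conv}(\operatorname{dom}N_1)-\operatorname{Im}A=Y_0$ and $\operatorname{dom}N_1\cap\operatorname{Im}A=\emptyset$;*

(ii) *$\operatorname{dom}N_2-\operatorname{Im}A=Y_0$ and $A^\top N_2A\notin\mathfrak M(X)$.*

*If $Y$ is block compact, one can have $Y_0=Y$.*

*Proof* Take $P$, $e$ and $Y_0$ from Lemma 2. Since $e\notin E_A$, we can choose $\varepsilon_k\in\,]0,2^{-k}]$ with
$$2\varepsilon_k\le\operatorname{dist}\big(2^{-k}e,A(2kU_X)\big).\tag{10}$$
We claim that (8) holds for any convex sets $D_k$ with $0\in D_k\subset A(kU_X)$. For $y\in P$, the set $S_k:=\{s\mid d_k(y+se)<\varepsilon_k\}$ is an interval. By (10) it contains no two points at distance $2^{-k}$, so its length is at most $2^{-k}$. By the Borel–Cantelli lemma, almost every $s$ lies in only finitely many $S_k$, and for such $s$ we have $y+se\in G$. This proves the claim. Note that (8) implies $\operatorname{conv}G=P$.

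(i) Let $N_1$ be given by Theorem 2 with $g_0=0$ and $D_k:=A(kU_X)$. If $y\in\operatorname{Im}A$, then $\theta_k(y)=1$ for large $k$, so $y\notin\operatorname{dom}N_1$. Also $\operatorname{conv}(\operatorname{dom}N_1)-\operatorname{Im}A=P-\operatorname{Im}A=Y_0$.

(ii) Let $N_2$ be given by Theorem 2 with $g_0=0$ and $D_k:=A(kU_X)\cap(1-2^{-k})U_Y$. If $\|y\|\ge1$, then all the $\theta_k(y)$ vanish and $N_2(y)=\partial f(y)$. If $y\in\operatorname{Im}A$ and $\|y\|<1$, then $\theta_k(y)=1$ for large $k$ and $N_2(y)=\emptyset$. Therefore
$$\operatorname{gph}(A^\top N_2A)=\{(x,x^*)\in\operatorname{gph}(A^\top\partial fA)\mid\|Ax\|\ge1\}.$$
Since $\partial f(0)\ne\emptyset$, the monotone operator $A^\top\partial fA$ properly extends $A^\top N_2A$.

Finally, take $p\in P\cap\operatorname{Im}A$ with $p\ne0$. Each element of $Y_0$ has the form $u-Ax=(u+\lambda p)-(Ax+\lambda p)$ with $u\in P$. For large $\lambda$ we have $u+\lambda p\in P$ and $\|u+\lambda p\|\ge1$, so $u+\lambda p\in\operatorname{dom}N_2$. Hence $\operatorname{dom}N_2-\operatorname{Im}A=Y_0$. □

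We can now state the main result.

**Theorem 4** *Let $A\in L(X,Y)$ satisfy (H). This is the case if $X$ or $Y$ is separable, if $\operatorname{Im}A$ is closed, or if MA+¬CH holds. The following statements are equivalent:*

(a) *$A$ is surjective or weakly compact;*

(b) *$A^\top NA\in\mathfrak M(X)$ for every $N\in\mathfrak M(Y)$ satisfying (1);*

(c) *$A^\top NA\in\mathfrak M(X)$ for every $N\in\mathfrak M(Y)$ which is maximal monotone locally and for which $\operatorname{dom}N-\operatorname{Im}A$ is a closed linear subspace;*

(d) *${}^{ic}(\operatorname{dom}N-\operatorname{Im}A)={}^{ic}(\operatorname{conv}(\operatorname{dom}N)-\operatorname{Im}A)$ for every $N\in\mathfrak M(Y)$.*

*Proof* The implication (a)⇒(b) is Theorem 1, and (b)⇒(c) is clear. The implications (c)⇒(a) and (d)⇒(a) follow from parts (ii) and (i) of Theorem 3, respectively.

For (b)⇒(d), put $D:=\operatorname{dom}N-\operatorname{Im}A$ and $C:=\operatorname{conv}D$. These sets have the same affine hull, so ${}^{ic}D\subset{}^{ic}C$. If $y\in{}^{ic}C$, then $N(\cdot+y)$ satisfies (1). By (b) its composition with $A$ has nonempty graph, that is, $y\in D$. Thus ${}^{ic}C\subset D\subset C$, and ${}^{ic}D={}^{ic}C$ by [14, (14)]. □

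The next three consequences need neither (H) nor additional axioms.

**Corollary 1** *An operator $A\in L(X,Y)$ is weakly compact if and only if its restriction to every separable closed subspace of $X$ has property (b). Hence the weakly compact operators form the largest operator ideal all of whose members have property (b).*

*Proof* Necessity follows from Theorem 1. If $A$ is not weakly compact, take sequences as in (6) and restrict $A$ to the closed linear span of $\{x_n\mid n\ge2\}$. The restriction is not weakly compact, by (F4). It is not surjective, because $w_1^*-w_2^*\ne0$ annihilates its range. By Theorem 4 it fails (b). □

For $F\subset X\times Y\times X^*\times Y^*$, recall from [14] the operator
$$G(F):=\{(x,x^*)\mid\exists y^*:(x,0,x^*,y^*)\in F\}.$$
The following corollary shows that reflexivity in [14, Theorem 3(iv)] is necessary, already for $Y=\mathbb R$.

**Corollary 2** *If $X$ is not reflexive, there are $F_1,F_2\in\mathfrak M(X\times\mathbb R)$, both maximal monotone locally, such that $\operatorname{conv}(\Pr_{\mathbb R}(F_1))=\mathbb R$ but $G(F_1)=\emptyset$, and $\Pr_{\mathbb R}(F_2)=\mathbb R$ but $G(F_2)\notin\mathfrak M(X)$.*

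*Proof* Apply Theorem 3 to $Ax:=(x,0)$. Here $A^\top FA=G(F)$, and necessarily $Y_0=X\times\mathbb R$. □

By [14, Corollary 5], an operator $N\in\mathfrak M(Y)$ with ${}^{ic}(\operatorname{dom}N)\ne\emptyset$ is maximal monotone locally, and $\operatorname{cl}_{w^*}(\operatorname{Im}N)$ is convex. Gossez [6] had shown that the norm closure of the range can fail to be convex. Without the interiority condition the weak-star closure can fail to be convex as well.

**Corollary 3** *On every non-reflexive space $Y$ there is $N\in\mathfrak M(Y)$ which is maximal monotone locally and for which $\operatorname{cl}_{w^*}(\operatorname{Im}N)$ is not convex.*

*Proof* Take $e^*\in Y^*$ of norm one and put $H:=\ker e^*$. Lemma 2, applied to the inclusion of $H$, gives a James cone $P$ and $\pm e\in P$ with, after scaling, $\langle e,e^*\rangle=1$. In Theorem 2 take $D_k:=H$, $\varepsilon_k:=2^{-k}$ and $g_0:=|\langle\cdot,e^*\rangle|$. Then $G=P\setminus H$, so (8) holds.

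For $y\in G$ and $t:=\langle y,e^*\rangle\neq 0$ we have $f(y+se)=|t+s|+\frac12(t+s)^2$. Hence $\langle e,y^*\rangle=t+\operatorname{sgn}t$ for every $y^*\in N(y)$. It follows that
$$\{\langle e,y^*\rangle\mid y^*\in\operatorname{Im}N\}=\mathbb R\setminus[-1,1].$$
So $\operatorname{cl}_{w^*}(\operatorname{Im}N)$ has points on both sides of the hyperplane $\{e\}^\perp$ and does not meet it. □

Let us compare these results with earlier work. The positive results in [12,13] and in [14, Theorem 4] restrict $N$, for instance by requiring a closed convex domain, a strong representative, or ${}^{ic}(\operatorname{dom}N)\ne\emptyset$. Theorem 1 restricts only $A$, and it contains the maximality assertion of [14, Corollary 2] for $M=0$. Theorem 3 shows that the hypothesis ${}^{ic}(\operatorname{dom}N)\ne\emptyset$ in [14, Theorem 4] cannot be weakened to its consequence that $N$ is maximal monotone locally.

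The closest counterexamples are those of Yang [15], on spaces having a subspace or a quotient isomorphic to $c_0$ or $\ell_1$, and Boţ's simplified example on $c_0$ [2]. Theorem 2 shares their basic mechanism. One sums blocks whose defects of monotonicity are quadratic and are absorbed by a monotone term, and the masses of the blocks fail to be summable at the excluded points.

Their blocks are linear triangular maps on separate groups of coordinates. We use a single nonlinear map $R$ on a cone, and we control the masses by distances to convex sets. This allows a dense excluded set and a general operator $A$. The running maximum defining $R$ is the discrete one-sided play operator, or Skorokhod reflection, and Lemma 1(i) is a discrete form of its standard energy inequality; see [3].

Property (b) is not determined by the spaces $X$ and $Y$. The inclusion of $\ell_1$ into $c_0$ factors through $\ell_2$, so it satisfies (b). The operator $x\mapsto(\sum_{i\ge n}x_i)_{n\ge1}$ from $\ell_1$ to $c_0$ is also injective with dense proper range. However, it satisfies (6) for the unit vectors and the coordinate functionals, so it fails (b).

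We leave open whether (b)⇒(a) holds in ZFC without (H). By Remark 1, no counterexample can be constructed in ZFC, provided ZFC is consistent.

## 4 Appendix

Condition (1) is often replaced by the stronger condition
$$0\in\operatorname{core}(\operatorname{conv}(\operatorname{dom}N)-\operatorname{Im}A).\tag{11}$$
When $Y$ is block compact, Theorems 1 and 3 show that (1) and (11) lead to the same class of operators $A$. In general they do not. Recall that $A$ is *limited* if $\|A^\top y_n^*\|\to0$ for every $w^*$-null sequence $(y_n^*)\subset Y^*$.

**Proposition 1** *Let $A\in L(X,Y)$ be limited with separable range, and let $N\in\mathfrak M(Y)$ satisfy (11). Then ${}^{ic}(\operatorname{dom}N)\ne\emptyset$ and $A^\top NA\in\mathfrak M(X)$.*

*Proof* After a translation by an element of $\operatorname{Im}A$, we may assume $0\in\operatorname{conv}(\operatorname{dom}N)$. The sets
$$C_k:=\{y\in kU_Y\mid\exists y^*\in kU_{Y^*}:\varphi_N(y,y^*)\le k\}$$
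are convex, and they are closed by the $w^*$-compactness of $U_{Y^*}$. They increase to $C':=\Pr_Y(\operatorname{dom}\varphi_N)$. By (4) and (11), the union of the increasing convex sets $C_k-A(kU_X)$ is absorbing. By Baire's theorem and convexity, for large $k$ we have $0\in C_k$ and $0\in\operatorname{int}\operatorname{cl}(C_k-A(kU_X))$.

Fix such a $k$, and let $\sigma\ge0$ be the support function of $C_k$. For some $r>0$,
$$\sigma(y^*)+k\|A^\top y^*\|\ge r\|y^*\|\quad\forall y^*\in Y^*.\tag{12}$$
Let $(v_i)$ be dense in $\operatorname{Im}A$. We claim that for some $n$,
$$\sigma(y^*)+\max_{i\le n}|\langle v_i,y^*\rangle|\ge\|y^*\|/n\quad\forall y^*\in Y^*.$$
Otherwise there are unit vectors $y_n^*$ with $\sigma(y_n^*)\to0$ and $\langle v_i,y_n^*\rangle\to0$ for each $i$. Every $w^*$-cluster point $y^*$ of this sequence has $\sigma(y^*)=0$ and $A^\top y^*=0$, so $y^*=0$ by (12). Thus $(y_n^*)$ is $w^*$-null, and $\|A^\top y_n^*\|\to0$. This contradicts (12) and proves the claim.

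By the claim, the closed convex set $C_k+\operatorname{conv}\{\pm v_1,\dots,\pm v_n\}$ is a neighborhood of $0$. If the sum of a closed convex set and a compact convex set is a neighborhood of $0$, then the first set has a closed affine hull of finite codimension and a nonempty relative interior [1, Theorem 2.5]. This applies to $C_k$.

Consequently $\operatorname{span}C'$ is closed and is spanned by $C_k$ together with finitely many points $p_1,\dots,p_m\in C'$. If $p_0$ is a relative interior point of $C_k$, then $(p_0+\dots+p_m)/(m+2)\in{}^{ic}C'$, because $0\in C'$. The conclusion follows from (5) and [14, Theorem 4]. □

**Corollary 4** *Let $A$ be the inclusion of $c_0$ into $\ell_\infty$. Then $A^\top NA\in\mathfrak M(c_0)$ for every $N\in\mathfrak M(\ell_\infty)$ satisfying (11), but not for every $N\in\mathfrak M(\ell_\infty)$ satisfying (1).*

*Proof* By Phillips's lemma [4, Chap. VII], $A$ is limited, so Proposition 1 applies. On the other hand, $A$ has closed range and is neither surjective nor weakly compact, so Theorem 3 applies. □

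In particular, one cannot always take $Y_0=Y$ in Theorem 3.
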